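# Sharp Capacity and Uniqueness of Asymmetrically Weighted CCA for Log-Concave Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal retrieval often ranks items by the cosine between two linear embeddings. Mroueh, Marcheret and Goel observed that canonical correlation analysis (CCA) retrieves best when the canonical correlations $\sigma_i$ weight the search side only (AW-CCA). This paper proves three results about that observation for log-concave data, with no dependence on the dimension and no independence between coordinates. Firstly, AW-CCA finds the true match among $\exp(c\sum_i\sigma_i^2)$ items. When the individual correlations are small, the search set size $N$ has the sharp threshold $\log N\sim\frac12\sum_i\sigma_i^2$ for every log-concave law, and no algorithm has a better worst-case threshold. Secondly, AW-CCA is the only monotone weighting of CCA, up to bounded factors, that achieves even a fixed fraction of this exponent for all such laws. Finally, the guarantees follow from a Gaussian formula for a penalized Laplace transform of an arbitrary log-concave vector.

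## 1 Introduction: The Capacity of Multimodal Retrieval

Mroueh, Marcheret and Goel [1] asked whether bidirectional retrieval should use the shared CCA space or a cross-view map, and which side should carry the canonical correlations. Their experiments favor mapping the search items to the query space, and they motivate this with a Gaussian likelihood. That argument does not say how many items can be searched, whether the rule works for non-Gaussian features, or whether another weighting would do as well. Our contributions are:

1) *A universal capacity for AW-CCA.* For weak correlations we find the exact exponent of the number of items that AW-CCA can search. It is the same for all log-concave laws, and it is minimax optimal among all algorithms. For correlations bounded away from one, AW-CCA is minimax optimal up to a constant factor (Theorems 1 and 2).

2) *Uniqueness of the search space weighting.* We characterize the weightings that have such a guarantee. Plain CCA [2], the symmetric weightings of [3], the query side weighting and all intermediate weightings tested in [1] lose an unbounded factor in the exponent (Theorem 3).

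3) *A Gaussian formula for log-concave scores.* We compute, with a dimension-free error, the log-Laplace transform of the score of a wrong item at a typical query (Theorem 4). This gives Gaussian tail exponents at exponentially small probabilities.

**Notation.** $X\in\mathbb R^{m_x}$ is a search item and $Y\in\mathbb R^{m_y}$ is its query. Exchanging them gives the other retrieval task. A *log-concave model* is a jointly log-concave pair $(X,Y)$ with nonsingular marginal covariances. Examples are Gaussian laws, uniform laws on convex bodies, and linear images of independent exponential variables. We use canonical coordinates: $X$ and $Y$ are isotropic (centered, with identity covariance), and $\Sigma=\mathbb EYX^\top$ is rectangular diagonal with entries $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$. We put
$$R=\sum_i\sigma_i^2 .$$
The Euclidean norm is $|\cdot|$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. Positive constants $c,C$ are universal unless a parameter is indicated.

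## 2 CCA and the Size of the Search Set

**Retrieval.** The item $X$ is placed at a random position among $N-1$ *distractors*, which are independent copies of $X$, independent of $(X,Y)$. A rule sees $Y$ and the $N$ items, and it *succeeds* if it ranks $X$ first. The success probability is the recall r@1.

**Cross-View Maps.** A matrix $M$ maps search items to the query space. Up to terms that depend only on the query, cosine and $\ell_2$ retrieval rank items by
$$\frac{\langle Mx,y\rangle}{|Mx|}\qquad\text{and}\qquad\langle Mx,y\rangle-\tfrac12|Mx|^2. \tag{1}$$
AW-CCA is the choice $M=\Sigma$.

We call $M$ *calibrated* if $\operatorname{Tr}(M^\top\Sigma)=\|M\|_F^2>0$. Every $M$ with $\operatorname{Tr}(M^\top\Sigma)>0$ has a calibrated positive multiple, with the same cosine ranking.

**Theorem 1 (Capacity).** *Consider any log-concave model and any calibrated $M$ with $\|M\|\le1$. Put $r=\|M\|_F^2$, so that $r=R$ for AW-CCA. The following hold for both rules in (1).*

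1. *If $\log N\le cr$, the failure probability is at most $C/r$.*
2. *For each $\varepsilon\in(0,1)$ there is $\beta_\varepsilon>0$ such that, if $\|M\|\le\beta_\varepsilon$ and $\log N\le(1-\varepsilon)r/2$, the failure probability is at most $C_\varepsilon/r$.*

**Optimality.** The first converse below is standard and covers all algorithms. The second covers each log-concave law.

**Theorem 2 (Converse).** *Fix $\varepsilon>0$.*

1. *Let the model be Gaussian with $0<\sigma_1<1$, and let $\mathcal I=-\frac12\sum_i\log(1-\sigma_i^2)$. If $\log N\ge(1+\varepsilon)\mathcal I$, every rule succeeds with probability at most $16/(\varepsilon^2R)+e^{-\varepsilon R/4}$.*
2. *Take any sequence of log-concave models and linear embeddings $(Px,Qy)$, compared by cosine, $\ell_2$ distance or inner product. Suppose that a positive multiple $M$ of $Q^\top P$ satisfies*
$$r:=\|M\|_F^2\to\infty,\qquad\|M\|\to0,\qquad\operatorname{Tr}(M^\top\Sigma)\le r.$$
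*If $\log N\ge(1+\varepsilon)r/2$, the success probability tends to $0$.*

Both theorems are proved in Appendix B. Taking $M=\Sigma$ gives the phase transition.

**Corollary 1 (Universal threshold).** *Along every sequence of log-concave models with $\sigma_1\to0$ and $R\to\infty$,*
$$\mathbb P(\text{AW-CCA succeeds})\to\begin{cases}1&\text{if }\log N\le(1-\varepsilon)R/2,\\0&\text{if }\log N\ge(1+\varepsilon)R/2.\end{cases}$$

**Remark 1.**

1) We have $R/2\le\mathcal I\le R/(2-2\sigma_1^2)$. So over log-concave models with given correlations, AW-CCA has the minimax exponent when $\sigma_1\to0$, even against rules that know the law. It is within a constant factor when $\sigma_1$ stays away from $1$.

2) By Cauchy–Schwarz, Theorem 2(2) applies with $r=R\to\infty$ whenever the stable rank $\|Q^\top P\|_F^2/\|Q^\top P\|^2$ grows faster than $R$. No such embedding passes the threshold on any log-concave law.

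3) A calibrated map has $r=R-\|M-\Sigma\|_F^2$, and $\|M-\Sigma\|_F^2$ is its excess least squares risk. So when $\|M\|\to0$, a truncated, regularized or estimated map loses, to first order, half its excess risk in $\log N$.

## 3 Search Space Weighting Versus Other Weightings

**Spectral Weightings.** Two functions $f,g:(0,\frac12]\to(0,\infty)$ define a search embedding $f(\Sigma)x$ and a query embedding $g(\Sigma)y$, with uncorrelated coordinates discarded. We call $(f,g)$ *universal* if, for some $c_*>0$, cosine retrieval succeeds with probability tending to one along every sequence of log-concave models with $\sigma_1\le\frac12$, $R\to\infty$ and $\log N\le c_*R$.

**Theorem 3 (Uniqueness).** *Let $g$ be bounded, as it is if it is nondecreasing. Then $(f,g)$ is universal if and only if $f(\sigma)/\sigma$ and $g(\sigma)$ are both bounded above and below by positive constants. In particular, among the weightings $(\Sigma^\alpha x,\Sigma^{\alpha'}y)$ with $\alpha,\alpha'\ge0$, only AW-CCA, $(\alpha,\alpha')=(1,0)$, is universal.* (Proof in Appendix C.)

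Gaussian models determine only the product $fg$, up to constants. Exponential tails determine how it must be split. If $f$ gives weak directions too much weight, these directions dominate the denominator of the cosine. A distractor can then be unusually large in the strong directions without being penalized.

**Heavier Tails.** The examples behind Theorem 3 have very large dimension. With polynomial tails the same mechanism gives an exponential gap.

**Proposition 1.** *Fix $\alpha\in[0,1)$. There is a sequence of models, not log-concave, with $R\to\infty$, Gaussian queries and independent coordinate pairs of bounded fourth moment, such that under cosine retrieval AW-CCA succeeds for $\log N\le(1-\varepsilon)R/2$ while $(\Sigma^\alpha x,\Sigma^{1-\alpha}y)$ fails for $N=\lceil R^6\rceil$. Both events have probability tending to one.* (Proof in Appendix C.)

**Remark 2.** By Theorem 3, no single nondecreasing weighting is universal for both tasks. One space of twice the dimension does serve both. Let $\eta$ be the least positive correlation, and embed $x\mapsto(\Sigma x,0)$ and $y\mapsto(\eta y,(\Sigma^2-\eta^2I)^{1/2}y)$. The cosine is $\eta\langle\Sigma x,y\rangle/(|\Sigma x||\Sigma y|)$, which gives the AW-CCA ranking in each direction.

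## 4 A Gaussian Formula for Log-Concave Scores

**The Penalized Laplace Transform.** For an isotropic log-concave $X$ and a matrix $B$, define
$$F_B(y)=\log\mathbb E_X\exp\big(\langle BX,y\rangle-\tfrac12|BX|^2\big).$$
The query cannot be averaged inside the logarithm, since $\mathbb Ee^{F_B(Y)}$ is infinite already for scalar Laplace variables.

**Theorem 4 (Gaussian formula).** *Let $Y$ be centered and log-concave with covariance $S\preceq I$, possibly singular, and let $\|B\|\le1$. Then, with $C_1$ universal,*
$$\Big|\mathbb EF_B(Y)-\tfrac12\operatorname{Tr}\big(B^\top(S-I)B\big)\Big|\le C_1\|B\|^{1/4}\|B\|_F^2,\qquad\operatorname{Var}F_B(Y)\le C\|B\|_F^2 .$$

**Two Covariance Estimates.** The Hessian of $F_B$ is $BAB^\top$, where $A$ is the covariance of a tilt of $X$. This matrix can have large eigenvalues, in directions that depend on the query. The proof, given in Appendix A, controls them with two lemmas.

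**Lemma 1.** *Let $Z$ be centered and log-concave in $\mathbb R^d$, and let $\psi:\mathbb R^d\to\mathbb R^d$ be $C^1$ with bounded Jacobian. Then*
$$|\mathbb E\langle\psi(Z),Z\rangle|\le C\,\|\operatorname{Cov}Z\|_4\,\big(\mathbb E\|\nabla\psi(Z)\|_{4/3}^{4/3}\big)^{3/4}.$$

**Lemma 2.** *Let $\mu$ be isotropic and log-concave, and let $\nu\propto e^{-\varphi}\mu$, where $\varphi$ is a convex quadratic bounded below. Put*
$$J=\mathbb E_\mu\varphi-\mathbb E_\nu\varphi=\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\nu).$$
*Then $A=\operatorname{Cov}\nu$ and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy, with $C_0\ge1$ universal,*
$$\|\log A\|_F^2\le CJ,\qquad\lambda_i\le C_0(1+J/i)^2.$$

Together the lemmas bound $\mathbb EJ$ by a sublinear function of itself, which closes the argument.

**From the Formula to the Cosine.** Applying Theorem 4 at all scales of $|MX|$ gives the following tail bound, proved in Appendix B.

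**Proposition 2 (Distractor tail).** *Let $X,Y$ be as in Theorem 4, $0<\|M\|\le1$, $r=\|M\|_F^2$ and $a\in(0,1]$. Put $\pi(y)=\mathbb P_X(\langle MX,y\rangle\ge a\sqrt r\,|MX|)$.*

1. *With probability at least $1-C_a/r$, we have $\pi(Y)\le e^{-c_ar}$.*
2. *If $\varepsilon>0$ and $\|M\|$ is small enough in terms of $a$ and $\varepsilon$, then with probability at least $1-C_{a,\varepsilon}/r$ we have $\pi(Y)\le e^{-(a^2/2-\varepsilon)r}$.*

## 5 Relation to Previous Work

AW-CCA is due to [1]. Shigeto et al. [4] proposed the same mapping direction for zero-shot learning, with a hubness argument under normality. Sun et al. [5] compare shared and dual projections through a second moment separation criterion. Our criterion is success against exponentially many distractors, which second moments alone do not control.

Identification capacity equals mutual information for known memoryless laws [6]. Dai, Cullina and Kiyavash [7] give thresholds for Gaussian database alignment, including the regime $\sigma_1\to0$. The closest robustness result is Lapidoth's [8]: nearest neighbor decoding of a Gaussian codebook attains the Gaussian rate under non-Gaussian additive noise. Here neither view is Gaussian, the channel need not be additive, and coordinates may be dependent.

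For independent log-concave vectors, Liu [9] proves a dimension-free central limit theorem for $\langle MX,Y\rangle$ in Wasserstein distance. Such a bound does not resolve probabilities of order $e^{-r/2}$. Gaussian tails in typical or suitably chosen directions are studied in [10, 11]. Our direction is a log-concave query, and Theorem 3 shows that the normalization is then essential.

The proofs borrow several ideas. Treating a ratio by a grid of linear-quadratic tilts is standard for self-normalized sums [12]. The localization process and the potential $\operatorname{Tr}A_t^p$ in Lemma 1 are Eldan's [13], and the Gaussian covariance identity is used as in [14]. The Schatten-2 analogue of Lemma 1 follows from [15, 16]. The first half of Lemma 2 is in the spirit of the Riemannian metric on tilts in [17]. We rely on the Kannan–Lovász–Simonovits (KLS) theorem, as stated in the recent preprint [18], and on the slicing theorem [19].

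## 6 Conclusion

For log-concave data with many weak correlations, AW-CCA can search $\exp((\frac12+o(1))\sum_i\sigma_i^2)$ items. No algorithm guarantees a larger exponent, and no essentially different monotone weighting guarantees a fixed fraction of it. The results assume population whitening. We do not determine the sharp constant for strong correlations. Our converse for individual non-Gaussian laws does not cover embeddings of stable rank $O(R)$.

## References

[1] Y. Mroueh, E. Marcheret, V. Goel. Asymmetrically weighted CCA and hierarchical kernel sentence embedding for image & text retrieval. arXiv:1511.06267.

[2] B. Klein, G. Lev, G. Sadeh, L. Wolf. Associating neural word embeddings with deep image representations using Fisher vectors. CVPR, 2015.

[3] Y. Gong, L. Wang, M. Hodosh, J. Hockenmaier, S. Lazebnik. Improving image-sentence embeddings using large weakly annotated photo collections. ECCV, 2014.

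[4] Y. Shigeto, I. Suzuki, K. Hara, M. Shimbo, Y. Matsumoto. Ridge regression, hubness, and zero-shot learning. arXiv:1507.00825.

[5] M. Sun, Y. Yuan, J. Huang, R. Han. When does dense retrieval need asymmetric geometry? arXiv:2609.32488.

[6] F. Willems, T. Kalker, J. Goseling, J.-P. Linnartz. On the capacity of a biometrical identification system. ISIT, 2003.

[7] O. E. Dai, D. Cullina, N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

[8] A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. IEEE Trans. Inf. Theory, 1996.

[9] T. Liu. Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.

[10] S. Sodin. Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension. Geometric Aspects of Functional Analysis, 2007.

[11] B. Letwin, D. Mikulincer. Dimension-free Gaussian tail estimates for linear functionals on convex bodies. arXiv:2605.10939.

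[12] Q.-M. Shao. Self-normalized large deviations. Ann. Probab., 1997.

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[14] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Relat. Fields, 2009.

[15] Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[16] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[17] R. Eldan, B. Klartag. Approximately Gaussian marginals and the hyperplane conjecture. Contemp. Math., 2011.

[18] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[19] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. GAFA, 2025.

[20] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

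---

# Supplementary Material

## A Appendix: Proof of the Gaussian Formula

We use three cited results.

* **KLS** [18, Theorem 1.1]. If $Z$ is log-concave and $h$ is locally Lipschitz with $h(Z)\in L^2$, then $\operatorname{Var}h(Z)\le C\|\operatorname{Cov}Z\|\,\mathbb E|\nabla h(Z)|^2$.
* **Slicing** [19]. A log-concave density on $\mathbb R^d$ with covariance $A$ is bounded by $C^d(\det A)^{-1/2}$. Hence its entropy is at least $\frac12\log\det A-Cd$.
* **Contraction** [20]. A density proportional to $e^{-\langle Qx,x\rangle/2-v(x)}$, with $Q\succ0$ and $v$ convex, is the law of $Q^{-1/2}T(G)$, where $G$ is standard Gaussian and $T$ is $1$-Lipschitz. In particular its covariance is at most $Q^{-1}$.

For isotropic log-concave $\xi$ and symmetric $H$, KLS gives $\operatorname{Var}\langle H\xi,\xi\rangle\le\kappa^2\|H\|_F^2$ with $\kappa$ universal. By duality, for every $h\in L^2$,
$$\big\|\mathbb E[(h-\mathbb Eh)\,\xi\xi^\top]\big\|_F\le\kappa\sqrt{\operatorname{Var}h}. \tag{2}$$

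**Proof of Lemma 1.** We may assume that the law $\mu$ of $Z$ has a density with compact support. Otherwise add a small Gaussian, condition on a large ball, recenter and pass to the limit. The limit is justified because $\nabla\psi$ is bounded and continuous.

Eldan's process [13, Sections 2–3] gives random probability measures
$$\mu_t\propto e^{\langle c_t,x\rangle-\langle Q_tx,x\rangle/2}\mu,\qquad Q_t=\int_0^tA_s^{-1}ds,$$
with means $a_t$ and covariances $A_t$. They satisfy $\mathbb E\mu_t=\mu$ and
$$d\mu_t(x)=\langle A_t^{-1/2}(x-a_t),dW_t\rangle\,\mu_t(x),\qquad da_t=A_t^{1/2}dW_t,$$
$$dA_t=\sum_kA_t^{1/2}H_kA_t^{1/2}\,dW_t^k-A_t\,dt.$$
Here $W$ is a Brownian motion, $H_k=\mathbb E_{\mu_t}[\xi_k\,\xi\xi^\top]$ and $\xi=A_t^{-1/2}(x-a_t)$. The construction commutes with linear changes of variables, so $\mu$ need not be isotropic. Compact support makes the local martingales below true martingales.

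*Step 1: moments of $Q_1^{-1}$.* By (2), $\sum_k|H_ku|^2=\|\mathbb E_{\mu_t}[\langle\xi,u\rangle\xi\xi^\top]\|_F^2\le\kappa^2|u|^2$, so $\sum_kH_k^2\preceq\kappa^2I$. The Itô drift of $\operatorname{Tr}A_t^4$ is
$$-4\operatorname{Tr}A_t^4+2\sum_k\sum_{j=1}^3\operatorname{Tr}(A_t^jH_kA_t^{4-j}H_k)\le6\sum_k\operatorname{Tr}(A_t^4H_k^2)\le6\kappa^2\operatorname{Tr}A_t^4,$$
where the first inequality is the weighted AM–GM inequality in an eigenbasis of $A_t$. Hence $\mathbb E\|A_t\|_4^4\le C\|A_0\|_4^4$ for $t\le1$. Operator convexity of the inverse gives $Q_1^{-1}\preceq\int_0^1A_s\,ds$, so
$$\mathbb E\|Q_1^{-1}\|_4^4\le C\|\operatorname{Cov}Z\|_4^4. \tag{3}$$

*Step 2: an exact identity.* Put $\psi_t=\int\psi\,d\mu_t$ and $K_t=\int\psi(x)(x-a_t)^\top d\mu_t$. Since $d\psi_t=K_tA_t^{-1/2}dW_t$, the process $\langle\psi_t,a_t\rangle$ has drift $\operatorname{Tr}K_t$. Also $\operatorname{Tr}K_t=\int\langle\psi(x),x\rangle d\mu_t-\langle\psi_t,a_t\rangle$, and the first term is a martingale. Thus $\frac d{dt}\mathbb E\operatorname{Tr}K_t=-\mathbb E\operatorname{Tr}K_t$, and
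$$\mathbb E\langle\psi(Z),Z\rangle=e\,\mathbb E\operatorname{Tr}K_1. \tag{4}$$

*Step 3: the measure at time one.* Fix $\mu_1$ and write it as the law of $Z_1=Q_1^{-1/2}T(G)$. Let $G_s=sG+\sqrt{1-s^2}\,G'$, with $G'$ an independent copy of $G$. The Gaussian covariance identity gives
$$\operatorname{Tr}K_1=\int_0^1\mathbb E_{G,G'}\operatorname{Tr}\big(\nabla\psi(Z_1)\,Q_1^{-1/2}\,\nabla T(G)\,\nabla T(G_s)^\top Q_1^{-1/2}\big)\,ds.$$
Since $\|\nabla T\|\le1$, the Schatten Hölder inequality yields $|\operatorname{Tr}K_1|\le\|Q_1^{-1}\|_4\int\|\nabla\psi\|_{4/3}\,d\mu_1$. Take expectations and apply Hölder's inequality. Then (3), (4) and $\mathbb E\mu_1=\mu$ give the lemma. ∎

**Proof of Lemma 2.** For $s\in[0,1]$ the measure $\nu_s\propto e^{-s\varphi}\mu$ is log-concave. Its mean $m_s$ and covariance $A_s$ satisfy
$$A_s'=-\mathbb E_{\nu_s}\big[(\varphi-\mathbb E_{\nu_s}\varphi)(x-m_s)(x-m_s)^\top\big].$$
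By (2), $\|A_s^{-1/2}A_s'A_s^{-1/2}\|_F\le\kappa(\operatorname{Var}_{\nu_s}\varphi)^{1/2}$. Moreover
$$\tfrac d{ds}\|\log A_s\|_F^2=2\operatorname{Tr}\big(\log A_s\cdot A_s^{-1/2}A_s'A_s^{-1/2}\big),\qquad\int_0^1\operatorname{Var}_{\nu_s}\varphi\,ds=J.$$
Since $A_0=I$, we obtain $\|\log A\|_F\le\kappa\int_0^1(\operatorname{Var}_{\nu_s}\varphi)^{1/2}ds\le\kappa\sqrt J$.

For the second bound, project onto the top $i$ eigenvectors of $A$. The marginals $\bar\mu,\bar\nu$ are log-concave, and $D=\mathrm{KL}(\bar\nu\|\bar\mu)\le J$. Write $\mathsf h$ for entropy. By slicing and the Gaussian upper bound on $\mathsf h(\bar\mu)$,
$$\mathsf h(\bar\nu)-\mathsf h(\bar\mu)\ge i(2+\log u),\qquad u=c\sqrt{\lambda_i}.$$
If $u\le1$ we are done. Otherwise let $e^{-v}$ be the density of $\bar\mu$. Apply Gibbs' inequality against the density $u^{-i}e^{-v(x/u)}$, and then convexity of $v$:
$$\mathsf h(\bar\nu)\le i\log u+\tfrac1u\,\mathbb E_{\bar\nu}v+(1-\tfrac1u)\,v(0).$$
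Here $\mathbb E_{\bar\nu}v=D+\mathsf h(\bar\nu)$, and $v(0)\le\mathsf h(\bar\mu)$ by Jensen's inequality. Therefore
$$D\ge(u-1)\big(\mathsf h(\bar\nu)-\mathsf h(\bar\mu)\big)-iu\log u\ge i\big(2(u-1)-\log u\big)\ge i(u-1).$$
So $u\le1+J/i$. ∎

**Proof of Theorem 4.** Orthogonal projections preserve the hypotheses. By the SVD we may therefore take $B$ square and positive definite. Put $\beta=\|B\|$, $r=\|B\|_F^2$ and $F=F_B$.

Let $\nu_y$ be the tilt of the law of $X$ by $\varphi(x)=\frac12|Bx|^2-\langle Bx,y\rangle$, and let $A_y,J_y$ be as in Lemma 2. Then
$$\nabla F(y)=\mathbb E_{\nu_y}Bx,\qquad\nabla^2F(y)=BA_yB\preceq I,$$
$$J_y+\tfrac12\mathbb E_{\nu_y}|Bx|^2=\tfrac r2+\langle\nabla F(y),y\rangle. \tag{5}$$

*Step 1: a pointwise bound.* Dropping the subscript $y$, we claim that
$$\|B^{3/4}(A-I)B^{3/4}\|_{4/3}\le C\big(\beta r^{1/4}J^{1/2}+\beta^{1/4}J^{3/4}\big). \tag{6}$$
Write $A-I=E_0+E_1$, where $E_1$ is the part on the eigenspaces with $\lambda_i>4C_0$.

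On $(0,4C_0]$ we have $|\lambda-1|\le C|\log\lambda|$, so $\|E_0\|_F\le C\sqrt J$. Hence
$$\|B^{3/4}E_0B^{3/4}\|_{4/3}\le\|B^{3/4}\|_8^2\,\|E_0\|_F\le C\beta r^{1/4}\sqrt J.$$

If $\lambda_i>4C_0$, Lemma 2 gives $i<J$ and $\lambda_i\le4C_0(J/i)^2$. Let $\eta_i$ be the $i$-th eigenvalue of $B^{3/4}E_1B^{3/4}$. It vanishes unless $\lambda_i>4C_0$. Since $0\preceq E_1\preceq A$, it is at most the $i$-th eigenvalue of $A^{1/2}B^{3/2}A^{1/2}$. This gives $\eta_i\le\beta^{3/2}\lambda_i$.

For every $z>0$ we also have $B^{3/2}\preceq z^{-1/2}B^2+z^{3/2}I$. As $A^{1/2}B^2A^{1/2}\preceq I$, it follows that $\eta_i\le z^{-1/2}+z^{3/2}\lambda_i$. The choice $z=\lambda_i^{-1/2}$ gives $\eta_i\le2\lambda_i^{1/4}$. Consequently
$$\sum_i\eta_i^{4/3}\le C\int_0^\infty\min\big\{(J/t)^{2/3},\,\beta^2(J/t)^{8/3}\big\}\,dt\le C\beta^{1/3}J,$$
where the integral is split at $t=\beta J$. This proves (6).

*Step 2: closing the estimate.* Fix $s\in(0,1]$ and put $j=\mathbb EJ_{sY}$, which is finite by (5). Apply Lemma 1 to
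$$Z=sB^{1/4}Y,\qquad\psi(B^{1/4}y)=B^{-1/4}\big(\nabla F(y)-B^2y\big).$$
We have $\|\operatorname{Cov}Z\|_4\le s^2r^{1/4}$, and $\nabla\psi$ is the matrix in (6). Using Jensen's inequality for the term $J^{1/2}$, we get
$$\big|\mathbb E\langle\nabla F(sY),sY\rangle-s^2\operatorname{Tr}(B^2S)\big|\le Cs^2\big(\beta\sqrt{rj}+\beta^{1/4}r^{1/4}j^{3/4}\big). \tag{7}$$
Inserting this in (5) gives
$$j+\tfrac12\mathbb E|\nabla F(sY)|^2\le\tfrac32r+C\big(\sqrt{rj}+r^{1/4}j^{3/4}\big).$$
It follows that $j\le Cr$, and then that $\mathbb E|\nabla F(sY)|^2\le Cr$. Taking $s=1$ and applying KLS proves the variance bound.

The right side of (7) is now at most $Cs^2\beta^{1/4}r$. Divide by $s$ and integrate over $(0,1]$:
$$\big|\mathbb EF(Y)-F(0)-\tfrac12\operatorname{Tr}(B^2S)\big|\le C\beta^{1/4}r.$$

*Step 3: the value at zero.* Jensen's inequality gives $F(0)\ge-r/2$. In the other direction, $F(0)\le-\frac12\mathbb E_{\nu_0}|Bx|^2$ because relative entropy is nonnegative. By (5), $J_0\le r/2$. Using $A_0\succeq I+\log A_0$ and Lemma 2,
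$$F(0)\le-\tfrac12\operatorname{Tr}(B^2A_0)\le-\tfrac r2+\tfrac12\|B^2\|_F\|\log A_0\|_F\le-\tfrac r2+C\beta r.$$
This completes the proof. ∎

## B Appendix: Proofs of the Capacity Theorems

Bounds of the form $C/r$ are trivial for bounded $r$, so we assume that $r$ is large in terms of the fixed parameters.

**Proof of Proposition 2.** Put $\beta=\|M\|$ and $u=|MX|/\sqrt r$. Fix $\delta\in(0,\frac12]$ and $z\in(0,1-\delta]$.

*Large and small $u$.* Since $\mathbb Eu^2=1$, we have $\mathbb P(u>e^r)\le e^{-2r}$. Next apply Theorem 4 with $Y=0$ and $B=\gamma M/\beta$, where $\gamma\in(0,1]$ is chosen so that $C_1\gamma^{1/4}\le\delta/4$. Markov's inequality gives
$$\mathbb P(u<1-\delta)\le\exp\big(\tfrac12(1-\delta)\|B\|_F^2+F_B(0)\big)\le e^{-c_\delta r/\beta^2}.$$

*Intermediate $u$.* Put $\theta_l=z(1-\delta)^{l-1}$ for $0\le l\le L=\lceil r/\delta\rceil+1$, so that $\theta_l\le\min(1,2z)$. For each $u\in[1-\delta,e^r]$ there is an $l$ with $\theta_lu\in[(1-\delta)z,z]$. On the event defining $\pi(y)$, this $l$ satisfies
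$$\langle\theta_lMX,y\rangle-\tfrac12|\theta_lMX|^2\ge r\big(a(1-\delta)z-z^2/2\big).$$

By Theorem 4, $F_{\theta_lM}(Y)$ has mean at most $4C_1\beta^{1/4}z^2r$ and variance at most $C\theta_l^2r$. Sum Chebyshev's inequality over $l$. Outside an event of probability $C/(\delta^3z^2r)$, none of these variables exceeds its mean by more than $\delta z^2r$. Markov's inequality in $X$ then gives
$$\pi(Y)\le(L+1)\exp\Big(-r\big[a(1-\delta)z-(\tfrac12+\delta+4C_1\beta^{1/4})z^2\big]\Big)+e^{-2r}+e^{-c_\delta r/\beta^2}.$$
For part 1, take $\delta=\frac12$ and $z$ a small multiple of $a$. For part 2, take $z=a(1-\delta)$, with $\delta$ small and then $\beta$ small. ∎

**The true match.** Suppose $(X,Y)$ is jointly log-concave and centered, with $X$ isotropic and $\operatorname{Cov}Y\preceq I$. The joint covariance is at most $2I$. For $\|M\|\le1$ and $r=\|M\|_F^2$, KLS gives
$$\operatorname{Var}\langle MX,Y\rangle\le Cr,\qquad\mathbb E|MX|^2=r,\qquad\operatorname{Var}|MX|^2\le Cr. \tag{8}$$

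**Proof of Theorem 1.** Calibration means that $\mathbb E\langle MX,Y\rangle=r$.

*Cosine.* By (8), for fixed $a<1$ the true score is at least $a\sqrt r$ with probability $1-C_a/r$. Given $Y$, some distractor reaches this score with probability at most $N\pi(Y)$. Part 1 follows from Proposition 2(1) with $a=\frac12$. For part 2, use Proposition 2(2) with $a=1-\varepsilon/4$ and accuracy $\varepsilon/8$. It gives $N\pi(Y)\le e^{-\varepsilon r/8}$.

*The $\ell_2$ rule.* By (8), the true score is at least $\tau=(\frac12-\delta)r$ with probability $1-C_\delta/r$. For $\theta\in(0,1]$, a given distractor reaches $\tau$ with conditional probability at most
$$\exp\big(F_{\sqrt\theta M}(\sqrt\theta\,Y)-\theta\tau\big).$$
By Theorem 4, the first term in the exponent has variance at most $Cr$ and mean at most $\theta r\big(\frac{\theta-1}2+C_1\theta^{1/8}\|M\|^{1/4}\big)$.

For part 1, take $\delta=\frac14$ and a universal $\theta$ that makes this mean nonpositive. With probability $1-C/r$ the tail is at most $e^{-\theta r/8}$.

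For part 2, take $\theta=1$, $\delta=\varepsilon/8$ and $C_1\|M\|^{1/4}\le\varepsilon/8$. With probability $1-C_\varepsilon/r$ the tail is at most $e^{-(1/2-3\varepsilon/8)r}$. A union bound over the distractors finishes both cases. ∎

**Proof of Theorem 2.** 1) Let $\imath(x,y)$ be the log-density of the joint law with respect to the product of its marginals. For the true pair, $\imath$ has the law of $\mathcal I+\sum_i\frac{\sigma_i}2(G_i^2-G_i'^2)$ with independent standard Gaussians. Its variance is $R$.

Let $\mathbb E_0$ denote expectation when the query and all items are independent. A rule with output $\hat\jmath$ succeeds with probability
$$\frac1N\sum_{j=1}^N\mathbb E_0\big[e^{\imath(X_j,Y)}\mathbf 1_{\hat\jmath=j}\big]\le\mathbb P\big(\imath(X,Y)>\tau\big)+\frac{e^\tau}N .$$
Take $\tau=(1+\varepsilon/2)\mathcal I$, and use Chebyshev's inequality and $\mathcal I\ge R/2$.

2) Fix $\eta\in(0,1)$ and $\delta\in(0,\frac14]$. Choose $v$ so that the convex set $K=\{x:|Px|\le v\}$ has probability $\eta$. By (8), with probability $1-\eta-o(1)$ the true item lies outside $K$ and has $\langle MX,Y\rangle\le(1+\delta)r$. For all three similarities it is then strictly beaten by any $x'\in K$ with $\langle Mx',Y\rangle>(1+\delta)r$.

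A distractor conditioned on $K$ is log-concave. Write it as $m+T\xi$, with $\xi$ isotropic and $T\succ0$. Cauchy–Schwarz gives $|m|\le\eta^{-1/2}$. Inequality (2) with $h=\mathbf 1_K/\eta$ then gives $\|T-I\|_F\le\|T^2-I\|_F\le C_\eta$. Hence $\tilde M=MT$ satisfies $\|\tilde M-M\|_F\to0$, and $\langle Mm,Y\rangle\to0$ in probability.

By Theorem 4, for fixed $t>0$ and $\lambda^2\le t$,
$$\Lambda(\lambda,t):=\frac1r\log\mathbb E_\xi\exp\big(\lambda\langle\tilde M\xi,Y\rangle-\tfrac t2|\tilde M\xi|^2\big)\to\frac{\lambda^2-t}2$$
in probability. Tilt the law of $\xi$ with $\lambda=1+3\delta$ and $t=4$. Apply Chernoff's bound under the tilt, using the limits of $\Lambda(\lambda\pm\delta,4)$ and $\Lambda(\lambda,5)$. It shows that the set
$$\mathcal G=\big\{|\langle\tilde M\xi,Y\rangle-\lambda r|\le\delta r,\ \ |\tilde M\xi|^2\ge(1-\delta)r\big\}$$
has tilted probability at least $1-3e^{-(\delta^2/2-o_P(1))r}$. Undoing the tilt on $\mathcal G$ gives
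$$\mathbb P_\xi(\mathcal G)\ge\exp\big(-r[\lambda^2/2+\lambda\delta+2\delta+o_P(1)]\big).$$
On $\mathcal G$ we have $\langle M(m+T\xi),Y\rangle\ge(1+2\delta)r-o_P(1)$.

So, with probability $1-\eta-o(1)$ over the true pair, each distractor independently beats it with probability at least $\eta e^{-(1/2+C\delta)r}$. If $C\delta<\varepsilon/2$, the success probability is at most $\eta+o(1)$. Since $\eta$ is arbitrary, the proof is complete. ∎

## C Appendix: Proofs on Weightings

**Proof of Theorem 3.** Multiplying $f$ or $g$ by a positive constant does not change the ranking.

*Sufficiency.* Rescale so that $b\sigma\le f(\sigma)\le\sigma$ and $b\le g\le1$ for some $b>0$. Put $M=f(\Sigma)$ and $Y'=g(\Sigma)Y$. Then $r=\|M\|_F^2\ge b^2R$ and $\mathbb E\langle MX,Y'\rangle\ge br$. By (8), the true score exceeds $\frac b2\sqrt r$ with probability tending to one. Apply Proposition 2(1) to $Y'$ with $a=b/2$, and take a union bound.

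*A test for universality.* Let $(f,g)$ be universal with constant $c_*$. Fix a log-concave model $(x,y)$ with correlations at most $\frac12$ and sum of squared correlations $R_0$. Put
$$\Phi(x,y)=\frac{\mathbb E\langle f(\Sigma)x,g(\Sigma)y\rangle}{(\mathbb E|f(\Sigma)x|^2)^{1/2}} .$$
Let $(x',y)$ be another square-integrable pair with the same law of $y$, and define $\Phi(x',y)$ with the same matrices. Let $D$ be the relative entropy of its law with respect to $\operatorname{law}(x)\otimes\operatorname{law}(y)$. We claim that
$$\Phi(x',y)>\Phi(x,y)\quad\Longrightarrow\quad D\ge c_*R_0. \tag{9}$$

To see this, concatenate $n$ independent copies of $(x,y)$. This is a log-concave model with $R=nR_0$. Fix $\phi$ strictly between the two values of $\Phi$, and fix $\delta>0$. By the law of large numbers, the true score is below $\phi\sqrt n$ with probability tending to one.

For $n$ copies of $(x',y)$, with probability tending to one, the score exceeds $\phi\sqrt n$ and the log-likelihood ratio is at most $n(D+\delta)$. Change measure conditionally on the query. For all queries outside a set of vanishing probability, a distractor exceeds $\phi\sqrt n$ with probability at least $\frac12e^{-n(D+\delta)}$. If $D+\delta<c_*R_0$, retrieval therefore fails at $N=\lfloor e^{c_*R}\rfloor$. This proves (9).

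*The product $w=fg$.* Take distinct $a,b\in(0,\frac12]$ and put $K=\frac{w(a)/a}{w(b)/b}$. Use $p$ independent Gaussian pairs of correlation $a$ and $q$ of correlation $b$. Choose $p,q$ so that $R_a=pa^2$ and $R_b=qb^2$ satisfy $4\le KR_a/R_b\le5$. The numerator of $\Phi$ is proportional to $KR_a+R_b$.

Let $(x',y)$ be Gaussian with the same marginals and with correlations $3a/2$ and $0$ on the two blocks. The denominator is unchanged, and the numerator becomes $\frac32KR_a>KR_a+R_b$. Also
$$D=-\tfrac p2\log(1-9a^2/4)\le3R_a\le15R_0/K .$$
By (9), $K\le15/c_*$. After rescaling we may thus assume that $w(\sigma)/\sigma$ is at most $1$ and bounded away from $0$.

*The search weight $f$.* Suppose that $f(\sigma)/\sigma$ is unbounded. Let $x_1$ be a Laplace variable of variance one, and let $y_1=\frac12x_1+\frac{\sqrt3}2G$ with $G$ an independent standard Gaussian. Append $p=\lceil a^{-2}\rceil$ independent Gaussian pairs of correlation $a$, to be chosen last. This model is log-concave, with $1\le R_0<2$. The numerator of $\Phi(x,y)$ is below $2$, and its denominator $d$ is at least $f(a)/a$.

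Let $x'$ be a copy of $x$ independent of $y$, with $h\mathbf 1_{y_1>L}$ added to its first coordinate. Choose $L$ so that $w(\frac12)c_*L/2\ge3$, and put $\omega=\mathbb P(y_1>L)$ and $h=c_*/(2\omega)$. The Laplace log-density is $\sqrt2$-Lipschitz, so
$$D\le\sqrt2\,h\omega<c_*R_0.$$

The numerator of $\Phi(x',y)$ is at least $w(\frac12)h\omega L\ge3$. Its squared denominator is $d^2+f(\frac12)^2h^2\omega$. The last term does not depend on $a$, so we can choose $a$ to make it at most $d^2$. Then
$$\Phi(x',y)\ge\frac3{\sqrt2\,d}>\frac2d>\Phi(x,y),$$
which contradicts (9).

Thus $f(\sigma)/\sigma$ is bounded above, and so $g=w/f$ is bounded below. Since $g$ is bounded above, $f(\sigma)/\sigma=w(\sigma)/(\sigma g(\sigma))$ is bounded below. ∎

**Proof of Proposition 1.** Take $n$ independent pairs with $y_i$ standard Gaussian and $x_i=\frac12y_i+\frac{\sqrt3}2\xi_i$. The $\xi_i$ are independent Student variables with five degrees of freedom, scaled to variance one. Append $p=\lceil a^{-2}\rceil$ independent Gaussian pairs of correlation $a=n^{-2/(1-\alpha)}$. Then $R=n/4+O(1)$. For the true pair, both $\langle\Sigma X,Y\rangle$ and $|\Sigma X|^2$ equal $(1+o_P(1))R$.

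Because $Y$ is standard Gaussian, the AW-CCA cosine score in (1) of each distractor is exactly standard Gaussian. The true score is $(1+o_P(1))\sqrt R$, so a union bound proves the first claim.

The other weighting ranks by $\langle\Sigma x,y\rangle/|\Sigma^\alpha x|$. Since $pa^{2\alpha}\ge n^4$, the true denominator is $(1+o_P(1))\sqrt p\,a^\alpha$. A distractor satisfies $x_1'\operatorname{sign}(y_1)\in[n^{1.1},2n^{1.1}]$ with probability at least $cn^{-5.5}$. Among $\lceil R^6\rceil-1$ distractors, one does so with probability tending to one.

The remaining coordinates of the first such distractor keep their original law. Its denominator is therefore also $(1+o_P(1))\sqrt p\,a^\alpha$. Its numerator is at least $\frac12n^{1.1}|y_1|-O_P(\sqrt n)$, which exceeds $2R$ with probability tending to one. So it outranks the true item. ∎
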